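# Bounds on the Target Spacing for Collision-Free Simultaneous Arrival with Bounded Curvature and Unequal Constant Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots with constant speeds and limited turning ability, such as fixed-wing UAVs, are often required to reach their targets at the same instant. This paper asks how closely the targets can be spaced if no collision is allowed. The robots are planar disks of diameter $d$ with minimum turning radius $\rho$. Their speeds take $M$ values within a factor of two, and their terminal headings are free. For every fixed set of $M\ge2$ speeds, as $\rho/d\to\infty$, there are tasks with target spacing at least $d(\rho/d)^{\frac{M-1}{4(M+3)}-o(1)}$ that no controller can complete from distant starting points. Conversely, spacing $d(\rho/d)^{1/4+o(1)}$ suffices for any number of robots that start far apart, using a centralized plan with no deadline. For about $\ln(\rho/d)$ evenly spaced speeds the two bounds agree, and the critical spacing is $d^{3/4}\rho^{1/4}$ up to logarithmic factors.

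## I. Introduction

Simultaneous arrival is difficult for constant-speed robots because a robot that is early cannot wait and must lengthen its path. Xiao, Lu, Yao, Liu and Wang [1] address this by a max-consensus law on Dubins travel times. Their law is designed for teams of any size, with possibly different speeds and free terminal headings. Related timing methods appear in [2], [3].

Remark 4 of [1] proposes to combine the law with existing collision avoidance strategies, and a simulation with five robots of equal speed illustrates this. It is natural to ask how far such a combination can be taken. At the arrival instant, all robots must pass through the target pattern at their own speeds, so a dense pattern may defeat every strategy.

Existing work on collision avoidance for such robots falls into three groups. Reactive methods modify velocities or guiding vector fields near a conflict [4], [5]. Search-based methods plan jointly; Hellander and Axehill [6] do so backward from the goals, a viewpoint that we also use. Reservation methods give each vehicle a disk containing its turning circle [7], which requires spacing of order $\rho$. On the side of fundamental limits, Karaman and Frazzoli [8] find a phase transition for one vehicle among static random obstacles. Benjamini, Shamov and Weiss [9] study disks that move forever along straight lines without colliding.

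These studies leave two questions open. First, with free terminal headings any two robots can approach from opposite sides, so it is unclear whether the spacing must grow with $\rho$ at all. Second, the avoidance distance in [1] has order $\sqrt{\rho d}$, and it is unclear whether large teams with unequal speeds can arrive at smaller spacing.

A heuristic suggests the answer. A robot needs a distance $\sqrt{\rho d}$ to sidestep by $d$. Among robots of other speeds at spacing $s$, it meets one after each distance $s^2/d$. These lengths balance at $s=d^{3/4}\rho^{1/4}$. This is not a proof, since a planner might choose the terminal headings so that different speeds stay in separate lanes. Our main estimate limits how long such a separation can last.

**Contributions:** We take $d=1$ and $M$ speeds in $[1,2]$.

1. For fixed speeds with $M\ge2$, some tasks of spacing at least $\rho^{\frac{M-1}{4(M+3)}-o(1)}$ admit no collision-free final approach (Theorem 1). Two speeds, however close, already force spacing $\rho^{1/20-o(1)}$. With one speed, any spacing above $1$ suffices.
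2. If distinct speeds differ by at least $\gamma\ge\rho^{-1/20}$, spacing $O(\gamma^{-9/4}\rho^{1/4}\ln^2\rho)$ suffices for any team whose robots start more than $17\rho$ apart (Theorem 2). The plan is centralized, and its arrival time is not optimized.
3. For about $\ln\rho$ evenly spaced speeds, the critical spacing is $\rho^{1/4}$ up to logarithmic factors (Theorem 3). For fixed $M\ge2$, a gap between the exponents remains.

The overlap estimate in Section III is modeled on the $L^2$ bounds for tubes of Córdoba [10] and of Mockenhaupt, Seeger and Sogge [11]. We turn it into an example by the container method of Kleitman and Winston [12] and random sampling, a combination used for point sets by Balogh and Solymosi [13]. Section IV spreads congestion with the local lemma, as in packet routing [14].

**Notations:** We write $e_\theta=(\cos\theta,\sin\theta)$, and $z^\perp$ is the rotation of $z$ by $\pi/2$. The centered normal density on $\mathbb R$ with standard deviation $\sigma$ is $g_\sigma$. The Fourier transform is $\hat k(\zeta)=\int k(z)e^{-\mathrm i\zeta\cdot z}dz$.

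## II. Preliminaries And Problem Formulation

As in [1], robot $i\in\{1,\dots,N\}$ has position $p_i=(x_i,y_i)$, heading $\theta_i$, and kinematics
$$\dot p_i=v_ie_{\theta_i},\qquad \dot\theta_i=\omega_i,\qquad |\omega_i|\le v_i/\rho. \tag{1}$$
Each robot is a disk of diameter $1$, and $\rho\ge2$. The constant speeds $v_i$ belong to a set $V\subset[1,2]$ with $M$ elements. For $M\ge2$, let $\gamma$ be the smallest difference between two of them, so that $M\le2/\gamma$. Reversing time and all headings preserves (1).

**Problem 1.** Given an initial state and targets $q_i\in\mathbb R^2$, find inputs satisfying (1) and a time $t^*$ such that:

1. (**Simultaneous Arrival**) $p_i(t^*)=q_i$ for all $i$.
2. (**No Premature Arrival**) $p_i(t)\ne q_i$ for all $i$ and $t<t^*$.
3. (**Collision Avoidance**) $\|p_i(t)-p_j(t)\|>1$ for all $i\ne j$ and $t\le t^*$.

**Definition 1** (Critical Spacing). A *task* is a finite list of pairs $(q_i,v_i)\in\mathbb R^2\times V$. Its *spacing* is $\min_{i\ne j}\|q_i-q_j\|$. It is *solvable* if Problem 1 has a solution from every initial state in which the robots are pairwise more than $17\rho$ apart and none is at its own target. It is *blocked* if no collision-free motion of duration
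$$L=\sqrt\rho/3$$
ends with every robot at its target. The *critical spacing* $s^*(\rho,V)$ is the supremum of the spacings of the tasks that are not solvable.

A blocked task has no solution from any initial state in which some robot is at least $2L$ from its target. In particular, it is not solvable.

*Remark 1:* Free terminal headings matter. Two unit-speed robots required to arrive back to back at distance $s\le2\sqrt\rho$ must collide at time $t^*-s/2$, because each is then within $s^2/(8\rho)$ of the midpoint. Prescribed headings would therefore force spacing of order $\sqrt\rho$.

## III. Lower Bound on the Target Spacing

We run time backward from the arrival. Up to time $L$ each trajectory is nearly straight. We therefore study *rays* $\ell=(q,v,\theta)$, that is, motions $\ell(t)=q+tve_\theta$ with $0\le t\le L$.

### A. Encounters at Equal Speed

Two rays of equal speed have a relative velocity perpendicular to the bisector $e_\alpha$, where $\alpha=(\theta+\theta')/2$ modulo $\pi$. They can meet only if $q-q'$ is almost perpendicular to $e_\alpha$ as well. For $\sigma\in(0,1]$ and $D\ge2$, we count such pairs with the kernel
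$$k_\alpha(z)=2g_\sigma(z\cdot e_\alpha)\int_1^D g_{\sqrt{\sigma^2+r^2}}(z\cdot e_\alpha^\perp)\,\frac{dr}{r}. \tag{2}$$

**Lemma 1** (Bisector Estimate). *Let $\nu$ be a finite measure on pairs $(q,\theta)$ whose position marginal has density $h\in L^2(\mathbb R^2)$. For fixed $\sigma$ and $D\to\infty$, uniformly in $\nu$,*
$$\iint k_{(\theta+\theta')/2}(q-q')\,d\nu\,d\nu\le(4+o(1))\,\|h\|_2^2\ln D .$$

*Proof:* Expand $k_\alpha(z)=\sum_{n\in\mathbb Z}K_n(z)e^{2\mathrm in\alpha}$. The series converges uniformly, since the $\alpha$-derivatives of (2) are bounded. Let $h_n$ be the density of the position marginal of $e^{\mathrm in\theta}\nu$, so that $|h_n|\le h$. By Plancherel's theorem, the left side equals
$$\sum_n\iint K_n(q-q')h_n(q)h_n(q')\,dq\,dq'\le\|h\|_2^2\sum_n\|\hat K_n\|_\infty .$$
From (2),
$$\hat k_\alpha(\zeta)=2e^{-\sigma^2\|\zeta\|^2/2}\int_1^De^{-r^2\|\zeta\|^2\sin^2(\alpha-\arg\zeta)/2}\,\frac{dr}r .$$
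Define
$$a_n(u)=\frac1\pi\int_0^\pi e^{-u^2\sin^2\alpha/2}\cos2n\alpha\,d\alpha .$$
The exponential is a power series in $\cos2\alpha$ with nonnegative coefficients, so $a_n\ge0$. Hence
$$|\hat K_n(\zeta)|=2e^{-\sigma^2\|\zeta\|^2/2}\int_1^Da_n(r\|\zeta\|)\,\frac{dr}r. \tag{3}$$

We bound (3) in two ways. For $n\ne0$, subtracting $e^{-u^2/2}$ from the exponential does not change $a_n$. Frullani's integral then gives
$$\int_0^\infty a_n(u)\frac{du}u=-\frac1\pi\int_0^\pi\ln(\sin\alpha)\cos2n\alpha\,d\alpha=\frac1{2|n|}.$$
Thus $\|\hat K_n\|_\infty\le1/|n|$.

For any $n$, replace $\cos2n\alpha$ by $e^{2\mathrm i|n|\alpha}$ and shift the contour to $\operatorname{Im}\alpha=y$, where $\sinh y=\sigma/D$. On this line $\operatorname{Re}\sin^2\alpha\ge-\sigma^2/D^2$, and $2y\ge\sigma/D$. Hence $a_n(u)\le e^{u^2\sigma^2/(2D^2)}e^{-|n|\sigma/D}$, and (3) gives $\|\hat K_n\|_\infty\le2e^{-|n|\sigma/D}\ln D$.

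The term $n=0$ contributes at most $2\ln D$. By the first bound, the terms with $0<|n|\le2D\ln D/\sigma$ contribute at most $(2+o(1))\ln D$. By the second bound, the remaining terms contribute $o(1)$. ∎

### B. Conflict Counting

Let $M\ge2$ and $\varepsilon\in(0,1]$. In the rest of this section, all constants depend only on $\varepsilon$. Set
$$b=\frac{M-1}{M+3+\varepsilon},\qquad R=\frac{(\gamma L)^b}{6},\qquad \eta=\frac{\varepsilon}{480},\qquad W=\lceil L/\eta\rceil .$$

**Lemma 2** (Many Conflicts). *There are constants $R_0,c_1>0$ with the following property. Suppose $R\ge R_0$. Let $\nu$ be a measure on rays starting in $[0,W]^2$, of total mass at least $(1-\eta)MW^2$, such that for each speed in $V$ the starting points have density at most $1$. Then the pairs of rays that come within $1/4$ at a common time have $\nu\otimes\nu$-measure at least $c_1RM^2W^2$.*

*Proof:* Put $t_0=2R/\gamma$ and $\lambda=\ln(L/t_0)=\ln3+(1-b)\ln(\gamma L)$. Taking $R_0\ge1$ ensures $\gamma L\ge1$, and therefore
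$$\lambda\ge1,\qquad (M-1)\lambda\ge(4+\varepsilon)\ln R. \tag{4}$$

For a small constant $\sigma$, smoothly truncating a Gaussian gives a radial probability density $\varphi$, supported in the disk of radius $1/8$, with $\varphi\le(1+\eta)\,g_{\sigma/\sqrt2}\otimes g_{\sigma/\sqrt2}$. Then $\psi=\varphi*\varphi$ is supported in the disk of radius $1/4$, and $\psi\le(1+\eta)^2g_\sigma\otimes g_\sigma$. Define the overlap of two rays by
$$I(\ell,\ell')=\int_{t_0}^L\psi\big(\ell(t)-\ell'(t)\big)\,\frac{dt}t .$$
The function $\Phi_t(x)=\int\varphi(x-\ell(t))\,d\nu$ has integral at least $(1-\eta)MW^2$. It is supported in a square of side $W+5L\le(1+5\eta)W$. By the Cauchy–Schwarz inequality,
$$\iint I\,d\nu\,d\nu=\int_{t_0}^L\|\Phi_t\|_2^2\,\frac{dt}t\ge(1-12\eta)\lambda M^2W^2. \tag{5}$$

Write $\ell(t)-\ell'(t)=z+tw$, and let $Z$ be a large constant. If $\|z\|\le R$ and the speeds differ, then $t\|w\|\ge2R$ for $t\ge t_0$, so $I=0$. Three cases remain.

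**Case 1:** The speeds are equal and $\|z\|\le Z$. When $t\|w\|\le1$, we have $\psi(z+tw)\le\psi(z)+Ct\|w\|$. Otherwise the integrand vanishes unless $1\le t\|w\|\le Z+1$. Hence $I\le\lambda\psi(z)+C$. Since $\int\psi=1$, these pairs contribute at most $MW^2(\lambda+C')$.

**Case 2:** The speeds are equal and $Z<\|z\|\le R$. Let $e_\alpha$ be the bisector, $x=z\cdot e_\alpha$ and $y=z\cdot e_\alpha^\perp$. Suppose $I\ne0$. Since $w\perp e_\alpha$, we have $|x|\le1/4$ and $|y|\ge Z-1$. The integrand vanishes unless $t\|w\|\ge|y|-1/4$, so
$$I\le\frac{(1+\eta)^2g_\sigma(x)}{|y|-1/4}.$$
Take $D=R/\eta$ in (2) and substitute $r'=\sqrt{\sigma^2+r^2}$, for which $dr'/r'\le dr/r$. For large $Z$ this gives
$$k_\alpha(z)\ge2g_\sigma(x)\int_2^Dg_{r'}(y)\frac{dr'}{r'}=\frac{2g_\sigma(x)}{|y|}\int_{|y|/D}^{|y|/2}g_1(u)\,du\ge(1-\eta)\frac{g_\sigma(x)}{|y|},$$
and hence $I\le(1+4\eta)k_\alpha(z)$. By Lemma 1, applied to each speed, these pairs contribute at most $(1+4\eta)(4+o(1))MW^2\ln(R/\eta)$.

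**Case 3:** $\|z\|>R$. The integrand vanishes unless $t\|w\|$ is within $1/4$ of $\|z\|$. Hence $I\le C/R$.

For large $R_0$, using (4) and $M-1\ge M/2$, Cases 1 and 2 together contribute at most
$$MW^2\big(\lambda+(4+\varepsilon/2)\ln R\big)\le(1-\varepsilon/20)\lambda M^2W^2=(1-24\eta)\lambda M^2W^2 .$$
By (5), Case 3 contributes at least $12\eta M^2W^2$. The pairs with $I\ne0$ therefore have measure at least $12\eta RM^2W^2/C$. ∎

### C. Construction of a Blocked Task

**Theorem 1** (Necessary Spacing). *For every $\varepsilon\in(0,1]$ there is $c>0$ such that, for all $\rho\ge2$ and all $V\subset[1,2]$ with $M\ge2$ elements, some blocked task has at most $\rho/c$ robots and spacing at least*
$$\frac{c}{\ln\rho}\,(\gamma^2\rho)^{\frac{M-1}{4(M+3+\varepsilon)}} .$$

*Proof:* The stated spacing is at most $c\sqrt{18R}/\ln\rho$. We may assume $R\ge C_0\ln^2\rho$ for a large constant $C_0$, since otherwise two targets at distance $1$ prove the claim for small $c$.

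**Step 1: Discretization.** Tile $[0,W]^2$ by cells of side $1/20$. Let $\mathcal X$ be the set of pairs $(q,v)$ with $q$ a cell center and $v\in V$. Let $\mathcal L$ be the set of rays obtained by giving each element of $\mathcal X$ each of $\lceil100L\rceil$ equally spaced directions. Since $M\le2/\gamma\le2L$, we have $\ln|\mathcal L|=O(\ln\rho)$. Two rays *conflict* if they come within $1/3$ at a common time. In particular, each ray conflicts with itself.

Suppose that a task contained in $\mathcal X$ is not blocked. Each reversed trajectory has acceleration at most $4/\rho$, so it stays within $2L^2/\rho=2/9$ of its tangent ray. Rounding the direction adds at most $2\pi/100$. Since $1-2(2/9+2\pi/100)>1/3$, the task is the projection to $\mathcal X$ of a set $\mathcal J\subset\mathcal L$ in which no two distinct rays conflict.

**Step 2: A ray with many conflicts.** Let $\mathcal C\subset\mathcal L$ project onto at least $(1-\eta)|\mathcal X|$ elements, and let $\mathcal C_x$ be its fiber over $x\in\mathcal X$. Give each ray of $\mathcal C_x$ the weight $1/(|\mathcal X||\mathcal C_x|)$. Multiply the weights by $MW^2$ and spread each starting point uniformly over its cell. The resulting measure satisfies the hypotheses of Lemma 2.

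Spreading changes distances by less than $1/12$, and the total weight is at most $1$. Hence some ray of $\mathcal C$ conflicts with rays of $\mathcal C$ of total weight at least $\beta=c_1R/W^2$. Fix one such ray $\ell(\mathcal C)$ for each $\mathcal C$.

**Step 3: Containers.** Given $\mathcal J$, start with $\mathcal C=\mathcal L$ and $\mathcal F=\emptyset$. While Step 2 applies to $\mathcal C$, let $\ell=\ell(\mathcal C)$ and proceed as follows:

- If $\ell\notin\mathcal J$, delete $\ell$ from $\mathcal C$.
- If $\ell\in\mathcal J$, add $\ell$ to $\mathcal F$ and delete from $\mathcal C$ every ray that conflicts with $\ell$.

The process terminates and maintains $\mathcal J\subset\mathcal F\cup\mathcal C$. The final set $\mathcal F$ determines the whole run, because an examined ray lies in $\mathcal J$ exactly when it lies in $\mathcal F$.

The potential $|\mathcal X|^{-1}\sum_x\sum_{j=1}^{|\mathcal C_x|}1/j$ never increases, and it drops by at least $\beta$ whenever $\mathcal F$ grows. Therefore
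$$|\mathcal F|\le f:=\frac{1+\ln\lceil100L\rceil}{\beta}=O\Big(\frac{W^2\ln\rho}R\Big).$$
For large $C_0$ we have $f\le\eta|\mathcal X|/2$. Call the projection of the final $\mathcal F\cup\mathcal C$ a *container*. There are at most $(|\mathcal L|+1)^f$ containers, each has at most $(1-\eta/2)|\mathcal X|$ elements, and every task in $\mathcal X$ that is not blocked lies in one of them.

**Step 4: Sampling.** Draw
$$n=\big\lceil8\eta^{-2}\big(1+f\ln(|\mathcal L|+1)\big)\big\rceil=O\big(W^2\ln^2\rho/R\big)=O(\rho)$$
independent uniform elements of $\mathcal X$. By Hoeffding's inequality, the probability that fewer than $\eta n/4$ of them lie outside a given container is at most $e^{-\eta^2n/8}$. Thus, with probability at least $1-1/e$, every container misses at least $\eta n/4$ samples.

Put $s=W\sqrt{\eta/(100n)}$. Then $s\ge c'\sqrt R/\ln\rho$, and $s\ge1$ for large $C_0$. Two sampled targets are within distance $s$ with probability at most $5s^2/W^2$. By Markov's inequality, with probability at least $1/2$ there are at most $\eta n/20$ such pairs.

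Choose a sample with both properties and delete one member of each close pair. The remaining task has spacing greater than $s$ and lies in no container. It is therefore blocked. ∎

*Remark 2:* Theorem 1 concerns all admissible motions. It applies to every avoidance rule added to the law of [1], and equally to centralized planners. The task stays blocked if the robots have different turning radii $\rho_i\ge\rho$.

## IV. Lane-Based Simultaneous Arrival

We now construct arrivals at spacing $\rho^{1/4}$ times factors depending on $\gamma$ and $\ln\rho$. In reversed time, the robots leave the targets almost in parallel and overtake by small lane changes until the speed classes have separated. We first show that this is enough.

### A. Transfer Between Loose States

Call a state *loose* if any two robots either are more than $17\rho$ apart, or have equal speeds, equal headings and distance greater than $1$.

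**Lemma 3.** *Any two loose states in which no robot is at its own target are joined by a collision-free motion during which no robot visits its own target.*

*Proof:* Consider one robot on an interval $[t_1,t_2]$ where $\omega$ stays in a compact subset of $(0,v/\rho)$. A variation $\delta\omega$ changes the final heading and position, to first order, by
$$\int\delta\omega\,dt\qquad\text{and}\qquad\int\delta\omega(t)\,\big(p(t_2)-p(t)\big)^\perp dt .$$
The arc is not straight, so $1,x(t),y(t)$ are linearly independent and this linear map is onto. By the implicit function theorem, uniformly small changes of $\omega$ join any states near the two ends of the arc, in the same time.

In a *lap*, all robots turn at rate $1/(2\rho)$ for time $4\pi\rho$. Each returns to its initial state and stays within $8\rho$ of its starting point. Robots of equal speed and heading keep their distance. A lap from a loose state is therefore collision-free. By the previous paragraph, each loose state has a neighborhood in which any two states are joined by a collision-free perturbed lap.

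The loose states form a path-connected set. Indeed, dilating the positions preserves looseness and eventually makes all distances exceed $17\rho$, after which the headings are unconstrained. Any two configurations of distinct labeled points in the plane are joined by a path of such configurations, and this path can be dilated too.

By compactness, finitely many perturbed laps join the two given states. Choose the intermediate states so that no robot is at its own target. A robot then passes through its target only finitely often, always in the interior of a lap. At each passage, translate a short arc slightly along its normal, and reconnect it on the two adjacent arcs by the first paragraph. A small enough translation removes the passage and creates no collision. ∎

### B. Reference Paths

Assume $M\ge2$ and $\gamma\ge\rho^{-1/20}$. Define
$$\Lambda=\frac{\ln\rho}\gamma,\qquad \kappa=\Big(\frac\gamma\rho\Big)^{1/4},\qquad s=\frac{C_1\Lambda^2}\kappa,\qquad H=4\rho\kappa,$$
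$$m_0=\lceil\ln\rho\rceil,\qquad m=21Mm_0,\qquad a=7m,\qquad \tau=5\sqrt{\rho a},\qquad T=6(m+1)\tau .$$
We first choose the absolute constant $C_1$ large and then take $\rho$ large. Implied constants are absolute and independent of $C_1$. Since $\Lambda\le\rho^{1/20}\ln\rho$,
$$a=O(\Lambda),\qquad \Lambda\ll1/\kappa\ll s\ll\kappa H\le T\ll H\ll\rho, \tag{6}$$
where $\ll$ means that the ratio tends to $0$ as $\rho\to\infty$, uniformly in $V$.

Let $\chi(t)=\max(0,1-t/H)$, $A(t)=\int_0^t\chi$ and $B(t)=\int_0^t\chi^2$. Then $\dot B\le\dot A$, $\frac23A\le B\le A\le H/2$, and $A(t)\ge t/4$ for $t\le2H$. For a lateral speed $u_i\in[-\kappa,\kappa]$, the reference path of robot $i$ in reversed time is
$$X_i(t)=q_{i,1}+v_it-\frac{u_i^2B(t)}{2v_i},\qquad Y_i(t)=q_{i,2}+u_iA(t). \tag{7}$$
The term subtracted in $X_i$ lies in $[0,\gamma/\kappa]$. Robots $i$ and $j$ *meet* at a time when $|X_i-X_j|\le2$ and $|Y_i-Y_j|\le3a$. *Window* $n$ is the interval $[nT,(n+1)T]$.

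We use the Lovász local lemma [15] in the following form. Let finitely many events be determined by independent variables, and write $\mathcal B'\sim\mathcal B$ if two distinct events share a variable. If numbers $x_{\mathcal B}\in[0,1)$ satisfy $\Pr(\mathcal B)\le x_{\mathcal B}\prod_{\mathcal B'\sim\mathcal B}(1-x_{\mathcal B'})$, then with positive probability none of the events occurs.

**Lemma 4.** *For every task of spacing at least $s$, the $u_i$ can be chosen so that robots of equal speed never meet, no robots meet in window $0$, and each robot meets at most $m$ others in each window.*

*Proof:* Choose the $u_i$ independently and uniformly. A $P\times P'$ rectangle contains $O((1+P/s)(1+P'/s))$ targets. Put
$$E=Ma\Big(\frac{\ln\rho}{\kappa s}+\frac T{s^2}\Big).$$
Since $Ma\ln\rho=O(\Lambda^2)$ and $T=O(\Lambda^{3/2}\sqrt\rho)$, we have $E=O(1/C_1)$. Fix $i$ and write $q_i-q_j=(\Delta x,\Delta y)$.

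**Case 1:** Equal speeds $v$. With $w=u_i-u_j$ and $\bar u=(u_i+u_j)/2$,
$$X_i-X_j=\Delta x-\bar uwB/v,\qquad Y_i-Y_j=\Delta y+wA .$$
A meeting forces $|w|B\le|\Delta y|+3a$, and hence $|\Delta x|\le3+\kappa|\Delta y|$. The spacing and (6) then give $s/2\le|\Delta y|\le2T$.

Fix $w$. Over the times when $|Y_i-Y_j|\le3a$, the quantity $wB$ varies by at most $6a$ and has modulus at least $|\Delta y|/2$. As $\kappa a\ll1$, a meeting confines $\bar u$ to an interval of length $O(1/|\Delta y|)$. Its probability is thus $O(1/(\kappa|\Delta y|))$.

There are $O((D/s)(1+\kappa D/s))$ eligible robots with $D\le|\Delta y|\le2D$. Summing over dyadic $D\in[s/2,2T]$, the expected number of robots of equal speed that $i$ ever meets is $O(E)$.

**Case 2:** Unequal speeds, in a window that starts before $H$. Let $t_{ij}=-\Delta x/(v_i-v_j)$. A meeting at time $t$ requires $t\ge s/2$ by the spacing. By (7) it also requires $|t-t_{ij}|\le2/\gamma+1/\kappa\le2/\kappa$. Hence
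$$s/3\le t_{ij}\le2H,\qquad |Y_i(t_{ij})-Y_j(t_{ij})|\le4a .$$
Given $u_i$, this has probability $O(a/(\kappa t_{ij}))$. It is impossible unless $|\Delta y|\le4a+2\kappa t_{ij}$.

Consider the robots whose $t_{ij}$ lies in a subinterval of $[D,6D]$ of length $P$, where $s/3\le P=O(D)$. For each speed, the eligible targets lie in a $P\times O(a+\kappa D)$ rectangle. Given $u_i$, the expected number of these robots that $i$ meets is therefore
$$O\Big(Ma\Big(\frac1{\kappa s}+\frac P{s^2}\Big)\Big).$$
For window $n\ge1$, one interval with $P=2T$ and $D=nT/2$ suffices. For window $0$, sum over dyadic $P=D\in[s/3,2T]$. In both cases the conditional expectation is $O(E)$.

**Case 3:** Windows contained in $[H,\infty)$. Tile the plane by half-open $T\times a$ cells, and mark robot $j$ at $(q_{j,1},Y_j(H))$. The second coordinate is uniform on an interval of length $\kappa H$. A given cell can receive the marks of $O(T\kappa H/s^2)$ robots, each with probability at most $a/(\kappa H)$. Its expected number of marks is $O(E)$.

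By (7), the robots of one speed that meet $i$ in such a window have their marks in a $2T\times6a$ rectangle, which intersects at most $21$ cells. If every cell has fewer than $m_0$ marks, robot $i$ therefore meets at most $m$ robots in the window.

It remains to avoid three kinds of bad events:

- Two given robots of equal speed meet, or two given robots of unequal speeds meet in window $0$.
- A given set of $m_0$ robots, with speeds other than $v_i$, all meet robot $i$ in a given window of Case 2.
- A given set of $m_0$ robots all have their marks in a given cell.

We discard the events of probability zero. Fix a pair (robot, window) or a cell. For large $C_1$ the expectations above are at most $1$. By independence, conditional on $u_i$ for the second kind, the probabilities summed over all $m_0$-sets total at most $1/m_0!$.

Meetings in Case 2 involve targets within distance $O(H)$. Each variable is therefore relevant to $O(\rho^3)$ pairs (robot, window) and cells. Let $|\mathcal B|$ be the number of variables in an event $\mathcal B$. For every $j$,
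$$\sum_{\mathcal B\text{ involving }u_j}e^{|\mathcal B|}\Pr(\mathcal B)\le O(E)+O\Big(\frac{\rho^3e^{m_0}}{m_0!}\Big)\le\frac12 .$$
Take $x_{\mathcal B}=e^{|\mathcal B|}\Pr(\mathcal B)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain $\prod_{\mathcal B'\sim\mathcal B}(1-x_{\mathcal B'})\ge e^{-|\mathcal B|}$. The local lemma applies. ∎

### C. Feasibility Analysis

**Theorem 2** (Sufficient Spacing). *If $M=1$, then $s^*(\rho,V)=1$. There is an absolute constant $C$ such that, if $M\ge2$ and $\gamma\ge\rho^{-1/20}$, every task of spacing at least*
$$C\,\gamma^{-9/4}\rho^{1/4}\ln^2\rho$$
*is solvable, whatever the number of robots.*

*Proof:* By Lemma 3, it suffices to find a collision-free reversed motion from the targets to a loose state along which every $x_i$ strictly increases. A short parallel flight does this if $M=1$ and the spacing exceeds $1$, or if the spacing exceeds $17\rho$. The first statement follows, since targets at distance $1$ cannot both be occupied. By enlarging $C$, we may also assume that $\rho$ is large and that the spacing is at least $s$.

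Take the paths of Lemma 4 and set
$$y_i=Y_i+\xi_i,\qquad \dot x_i=\sqrt{v_i^2-\dot y_i^2},\qquad x_i(0)=q_{i,1},\qquad \xi_i(0)=0 .$$
The speed is then exactly $v_i$. We construct the offsets $\xi_i$.

**Step 1: Lane changes.** A *shift* by $\delta\in[-a,a]$ lasts for time $\tau$ and adds $\delta(3r^2-2r^3)$ to $\xi_i$, where $r\tau$ is the elapsed time. It satisfies $|\ddot\xi_i|\le1/(4\rho)$ and $|\dot\xi_i|\le\sqrt{a/\rho}\le\kappa$. Also $|\ddot Y_i|\le1/(4\rho)$ and $\dot x_i\ge1/2$. Hence $|\omega_i|=|\ddot y_i|/\dot x_i\le1/\rho$, and (1) holds.

Shifts cost forward progress, and we make this cost equal for all robots. Define the loss of a shift at speed $v$ by
$$\Gamma_v(\delta)=\int\Big(v-\sqrt{v^2-\dot\xi^2}\Big)dt,$$
and put $\Gamma=\Gamma_1(a)=O(a^{3/2}/\sqrt\rho)$. The integrand decreases with $v$ and lies between $\dot\xi^2/4$ and $\dot\xi^2$. Thus $\Gamma_v(\delta)\le\Gamma\le4\Gamma_v(a)$.

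A *maneuver* consists of one shift between two offsets in $[0,a]$, called lanes, followed by shifts by $\delta,-\delta,\delta,-\delta$. By continuity, $\delta\in[0,a]$ can be chosen so that the total loss is exactly $\Gamma$. Each robot performs one maneuver, of duration $5\tau$, in each window, and otherwise holds its lane. Thus $0\le\xi_i\le2a$.

**Step 2: Tracking the reference.** For $t\le H$,
$$v_i-\dot x_i=\frac{\dot Y_i^2}{2v_i}+\frac{\dot Y_i\dot\xi_i}{v_i}+\Big(v_i-\sqrt{v_i^2-\dot\xi_i^2}\Big)+O(\kappa^4).$$
For $t\ge H$ this holds with no error term. Integration by parts gives $|\int_0^t\dot Y_i\dot\xi_i|\le4\kappa a$. Hence, for all $t$,
$$|x_i(t)-X_i(t)+\Gamma t/T|=O(\Gamma+\kappa a+\kappa^4H)<1/2 .$$
Two robots can therefore collide only at a time when they meet.

**Step 3: Choosing the lanes.** For unequal speeds, $|\dot X_i-\dot X_j|\ge\gamma/2$. All meeting times of a pair thus lie in one interval of length $8/\gamma$. Removing at most $m$ such intervals from a window leaves an interval longer than $5\tau$. We schedule each robot's maneuver there, so that it meets nobody while maneuvering.

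Choose the lanes for robots $1,\dots,N$ in turn. Robot $i$ meets nobody before its first maneuver, and at most $2m$ robots between consecutive maneuvers. During its meeting with a robot $j<i$, the known function $y_j-Y_i$ varies by at most $24\kappa/\gamma\le1$. The requirement $|y_i-y_j|>1$ therefore excludes only lanes in an interval of length $3$. Since $6m<a$, a lane remains. The resulting motion is collision-free for all time.

At a sufficiently large multiple of $T$, all headings are equal and robots of unequal speeds are more than $17\rho$ apart. This state is loose. ∎

Combining the two theorems locates the critical spacing.

**Theorem 3** (Critical Spacing). *For every fixed $V\subset[1,2]$ with $M\ge2$ elements,*
$$\frac{M-1}{4(M+3)}\le\liminf_{\rho\to\infty}\frac{\ln s^*(\rho,V)}{\ln\rho}\le\limsup_{\rho\to\infty}\frac{\ln s^*(\rho,V)}{\ln\rho}\le\frac14 .$$
*If $V$ consists of $\lceil\ln\rho\rceil+1$ evenly spaced speeds from $1$ to $2$, then for absolute constants $c,C>0$ and all large $\rho$,*
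$$c\,\rho^{1/4}(\ln\rho)^{-3/2}\le s^*(\rho,V)\le C\,\rho^{1/4}(\ln\rho)^{17/4}.$$

*Proof:* In both settings $\gamma\ge\rho^{-1/20}$ for large $\rho$, so Theorem 2 gives the upper bounds. The first lower bound follows from Theorem 1 by letting $\varepsilon\to0$. For the second, take $\varepsilon=1$ and $\gamma=1/\lceil\ln\rho\rceil$. The exponent in Theorem 1 is then $\frac14-\frac5{4(M+4)}$, and $(\gamma^2\rho)^{5/(4(M+4))}\le e^{5/4}$. ∎

## V. Conclusion and Future Work

Unequal constant speeds limit collision-free simultaneous arrival in a way that no choice of consensus protocol or avoidance rule can remove. Two fixed speeds already force a worst-case target spacing that grows as a power of $\rho/d$. With about $\ln(\rho/d)$ evenly spaced speeds, the critical spacing is $d^{3/4}\rho^{1/4}$ up to logarithmic factors, asymptotically far below the pairwise avoidance distance $\sqrt{\rho d}$. The constants are not optimized, so these are scaling laws rather than numerical design rules.

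The exact exponent for a fixed number of speeds remains open; for two speeds it lies between $1/20$ and $1/4$. Theorem 2 does not cover arbitrarily close speeds. It also remains to be seen whether its spacing can be achieved by a distributed feedback law with near-optimal arrival time.

## References

[1] Z. Xiao, Y. Lu, W. Yao, M. Liu, and Y. Wang, "Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints," arXiv:2607.14781.

[2] D. Tran, D. Casbeer, and D. Milutinović, "Synthesizing simultaneous arrival from single agent time optimal controllers," in *Proc. American Control Conference*, 2021.

[3] N. Ryzhov Rando, J. Bautista Villar, W. Yao, and H. Garcia de Marina, "Steering to arrive on time: Time-aware guiding vector fields," arXiv:2612.42298.

[4] N. Durand, "Constant speed optimal reciprocal collision avoidance," *Transportation Research Part C*, 2018.

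[5] Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang, and Y. Wang, "Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems," arXiv:2609.15266.

[6] A. Hellander and D. Axehill, "Multi-agent motion planning for simultaneous arrival using time-reversed search and distributed optimal control," arXiv:2605.02019.

[7] L. Pallottino, V. G. Scordio, A. Bicchi, and E. Frazzoli, "Decentralized cooperative policy for conflict resolution in multivehicle systems," *IEEE Transactions on Robotics*, vol. 23, 2007.

[8] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," in *Proc. IEEE ICRA*, 2012.

[9] I. Benjamini, A. Shamov, and B. Weiss, "Non-colliding billiards in the plane," arXiv:2605.23575.

[10] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *American Journal of Mathematics*, vol. 99, 1977.

[11] G. Mockenhaupt, A. Seeger, and C. D. Sogge, "Wave front sets, local smoothing and Bourgain's circular maximal theorem," *Annals of Mathematics*, vol. 136, 1992.

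[12] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, vol. 41, 1982.

[13] J. Balogh and J. Solymosi, "On the number of points in general position in the plane," *Discrete Analysis*, 2018.

[14] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016, ch. 5.
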